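# Six Moments at Any Depth: How the Method of Moments Learns Deep Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial discriminator can only compare low-order moments. We show that this is enough to learn a deep generator. For every odd polynomial activation of degree at least three there is a number $K$ such that the first $K$ moments determine the weights of every incoherent generator. The number $K$ does not depend on the depth, the widths or the accuracy, and $K=6$ for cubic activations. For constant depth, we recover the weights and learn the distribution to Wasserstein distance $\varepsilon$ with polynomially many samples and in polynomial time. Layers may expand or contract and may inject unknown Gaussian noise, so a sample need not determine its hidden activations. With high probability, the result applies to normalized networks with dense Gaussian weights and any constant ratios between the widths.

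## 1 Introduction

A Wasserstein GAN fits a generator $G$ to a target $G^*$ by minimizing
$$\sup_{f\in\mathcal F}\big|\mathbb E f(G(\omega))-\mathbb E f(G^*(\omega))\big|,$$
where $\omega$ is Gaussian and $\mathcal F$ is a class of discriminators. Let $\mathcal F$ consist of the polynomials of degree at most $K$ whose coefficients have $\ell_1$ norm at most one. The loss is then the largest discrepancy between moments of order at most $K$.

Li and Dou [1] observed that early GAN training matches such moments. They studied two-layer generators with polynomial activations and asked for an extension to more layers. We address the following form of their question.

> *Can a discriminator of fixed degree identify a deep generator, and can that generator be found efficiently?*

There are two difficulties. A cubic generator with $L$ hidden layers is a polynomial of degree $3^L$, so even its covariance is a complicated function of the weights. Also, once a layer contracts or adds noise, we cannot invert it on the samples and move on to the layer below.

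We show that the layers need not be treated one at a time. Every hidden neuron, however deep, leaves its own trace in the low-order cumulants of the output. The weight between two neurons appears in the joint cumulant of their traces.

**Theorem (Main, sketched).** *Consider a normalized generator of constant depth with activation $z^3$, Gaussian weights, and widths within constant factors of the output dimension $D$. With high probability over the weights, its first six empirical moments on $O(D^{14}/\varepsilon^4)$ samples suffice to compute, in polynomial time, its architecture, its weights, and a generator within Wasserstein distance $\varepsilon$ of it.*

The full theorem uses a deterministic condition on the generator and covers every odd polynomial activation of degree at least three.

## 2 Related works

**Generative adversarial networks.** Bai, Ma and Risteski [2] design discriminators with polynomial sample complexity for invertible and injective generators, and leave efficient algorithms open. Efficient algorithms are known for one layer [3, 4]. For several layers, they are known for sparse random networks [5] and for images with a hierarchical sparse-coding structure [6]. Our networks are dense and need not be injective. Worst-case ReLU generators are hard for statistical query algorithms already with one hidden layer [7].

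**Generators with polynomial activations.** Chen, Li, Li and Zhang [8] learn smoothed quadratic generators, and smoothed odd-degree generators whose outputs have constant tensor rank. Both results concern one hidden layer and need polynomially more outputs than latent variables. For one hidden layer, our assumptions are incomparable with those of [1, 8].

We do not use the generic condition of [1]. As stated there, it fails for cubic activations with $r\ge2$ neurons per output. Indeed, for $Q=\sum_i\lambda_i\omega_i^3$ and any polynomial $f$, Gaussian integration by parts gives
$$\mathbb E[(\lambda_2\omega_1\omega_2^2-\lambda_1\omega_1^2\omega_2)f(Q)]=0,$$
so two rows of their CE-matrix are linearly dependent.

**Method of moments.** Baliga [9] shows that moments approximately determine densities with bounded curvature and bounded posterior covariance. There, the order grows with the accuracy. Our first step resembles overcomplete independent component analysis [10], although our sources are dependent. It uses the Gaussian rounding of Ma, Shi and Steurer [11]. Assigning a direction to each deep neuron is related to the entangled weights of [12], which are recovered from input-output queries.

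**Diagram expansions.** We use the response-field diagrams of Martin, Siggia and Rose [13] and the classical skeleton resummation; see [14] for a rigorous account. Pairs of disjoint spanning trees are also used to bound diagrams for random band matrices [15]. The linear network in Appendix A.9 is the usual Gaussian equivalent model [16].

## 3 Preliminary

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal W_2$ for the quadratic Wasserstein distance. The tensor of joint cumulants of order $m$ is $\mathrm{Cum}_m$, and square brackets denote contraction of a tensor. Running times count arithmetic operations.

**Our model.** Fix an odd polynomial $h$ of degree $p\ge3$. A generator with $L$ hidden layers is given by
$$z^1=\eta^1,\qquad z^\ell=W_\ell\,h(z^{\ell-1})+\eta^\ell\quad(2\le\ell\le L+1),\qquad X=z^{L+1}\in\mathbb R^D .$$
The $\eta^\ell\sim\mathcal N(0,\Sigma_\ell)$ are independent, and $\Sigma_\ell$ may be singular or zero. An ordinary generator has $\eta^1=W_1\omega$ and no other noise.

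We index all hidden neurons by $\nu,\mu\in[n]$ and put $y_\nu=h(z_\nu)$. We assume that the generator is *normalized*, meaning $\operatorname{Var}z_\nu=1$, as under batch normalization. All means vanish because $h$ is odd. Permuting neurons within a layer, or changing their signs, gives an equivalent generator.

Let $\partial/\partial y_\mu$ be the derivative with respect to a constant added to $y_\mu$. Define
$$R_{\nu\mu}=\mathbb E z_\nu z_\mu,\qquad B_{\nu\mu}=\mathbb E\frac{\partial z_\nu}{\partial y_\mu},\qquad A_\nu=\Big[\ \mathbb E\frac{\partial X}{\partial y_\nu}\quad \mathbb E Xz_\nu\ \Big]\in\mathbb R^{D\times2},$$
and $A=[A_1\cdots A_n]$. We call $A_\nu$ the *signature* of neuron $\nu$. The matrices $W_2,\dots,W_L$ are the blocks of $B$ between consecutive layers, and $W_{L+1}$ consists of columns of $A$.

**Definition ($(\kappa,\theta)$-incoherence).** A normalized generator is $(\kappa,\theta)$-incoherent if:

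1. $\|A\|,\|B\|,\|R\|,\|\operatorname{Cov}X\|\le\kappa$;
2. $\sigma_{\min}(A_\nu)\ge1/\kappa$ for every $\nu$, and every row of $W_2,\dots,W_L$ has norm at least $1/\kappa$;
3. $|R_{\nu\mu}|,\ |B_{\nu\mu}|,\ \|A_\nu^TA_\mu\|\le\theta$ whenever $\nu\ne\mu$.

The first two conditions give $n\le\kappa^4D$. The third restricts only single interactions, so the total input to a neuron can still have order one.

## 4 Statement of the main result

**Theorem 1 (Main).** *There is an even number $K$, depending only on $h$ and equal to $6$ when $p=3$, with the following property. For all $L,\kappa$ there are $\theta>0$, $C$ and a randomized algorithm such that the following holds.*

*Let $G^*$ be $(\kappa,\theta)$-incoherent with at most $L$ hidden layers, and let $0<\varepsilon\le1$. Suppose every moment of $X$ of order at most $K$ is given to within*
$$\iota=\varepsilon^2/(CD^{K/2+1}).$$
*Then, in time $(2D/\varepsilon)^C$ and with probability at least $0.99$, the algorithm returns a generator $\hat G$ with the depth and widths of $G^*$ such that*
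$$\mathcal W_2(\hat G,G^*)\le\varepsilon .$$
*Up to permutations and signs of neurons, every $\|\hat W_\ell-W_\ell\|$ and $\|\hat\Sigma_\ell-\Sigma_\ell\|$ is at most $\varepsilon^2/D$.*

*The empirical moments of $O(D^{2K+2}/\varepsilon^4)$ samples have accuracy $\iota$ with probability at least $0.99$.*

The exponent in the sample bound is independent of the depth. The theorem also describes what a generator has learned when it wins the game.

**Corollary 2.** *With probability at least $0.99$ over these samples, the following holds for every $(\kappa,\theta)$-incoherent learner $G$ with at most $L$ hidden layers, of any widths. If its loss against the samples for degree-$K$ discriminators is at most $\iota$, then $\mathcal W_2(G,G^*)\le2\varepsilon$.*

Indeed, the empirical moments are then a valid input for both generators, and some run of the algorithm succeeds for both.

Incoherence is typical. Take widths $n_0,\dots,n_{L+1}=D$ in $[D/\beta,\beta D]$ and noise levels $\sigma_\ell\in[0,\beta]$. Let $G_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have independent $\mathcal N(0,1/n_{\ell-1})$ entries, and set
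$$z^1=\Delta_1G_1\omega,\qquad z^\ell=\Delta_\ell\big(G_\ell h(z^{\ell-1})+\sigma_\ell\zeta^\ell\big).$$
Here $\omega$ and the $\zeta^\ell$ are independent standard Gaussian vectors. The positive diagonal matrices $\Delta_\ell$ make all variances equal to one.

**Theorem 3 (Random weights).** *Suppose $\mathbb Eh'(Z)\neq0$ for $Z\sim\mathcal N(0,1)$. There is $\kappa=\kappa(h,L,\beta)$ such that, for every $\theta>0$, this generator is $(\kappa,\theta)$-incoherent with probability tending to one as $D\to\infty$.*

For example, the output may be a hundred times narrower than the latent vector and every hidden layer.

**Our approach: change the unknowns.** We express the cumulants exactly in terms of $(A,B,R)$ rather than the weights. In these variables, the leading terms involve one or two neurons and do not depend on the depth. The remaining terms come from highly connected graphs. Their sum is small and has a small Lipschitz constant, so a fixed-point iteration removes it to any accuracy.

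From now on, constants in $O(\cdot)$ depend only on $h,L,\kappa$.

## 5 Warm Up: a single neuron

Let $Z\sim\mathcal N(0,1)$, $h_1=\mathbb Eh'(Z)$ and $g(z)=h(z)-h_1z$, so that $\mathbb EZg(Z)=0$. Put
$$V=(g(Z),Z),\qquad Q_m=\mathrm{Cum}_m(V),\qquad q_m(s,t)=\mathrm{Cum}_m\big(sg(Z)+tZ\big).$$
A single neuron with signature $A_1$ has output cumulants $A_1^{\otimes m}Q_m$ for $m\ge3$. For example, $h(z)=z^3$ gives $g(z)=z^3-3z$ and
$$q_4=24s\,(t^3+9st^2+54s^2t+135s^3).\tag{1}$$
Finitely many of these tensors determine the signature up to sign.

**Lemma 4.**

(a) *The form $q_{p+1}$ is divisible by $s$ exactly once, and $q_{2p}$ exactly twice.*

(b) *As a $2^p\times2$ matrix, $Q_{p+1}$ has rank two. The Hessian of $q_{2p}$ is nonsingular at some point. For $v\ne0$, the derivative $\partial_vq_{2p}$ is not a scalar multiple of a power of a linear form.*

(c) *There is an even $K\ge2p$ such that*
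$$\Psi(T)=(T^{\otimes m}Q_m)_{m=4,6,\dots,K}$$
*is an immersion on invertible $2\times2$ matrices, and $\Psi(T)=\Psi(T')$ only if $T'=\pm T$. For $p=3$ one can take $K=6$.*

This is the number $K$ of Theorem 1.

## 6 Identifiability of deep generators

### 6.1 Intra-neuron moment analysis

Along any fixed directions, the neurons contribute almost as if they were independent.

**Theorem 5.** *For even $4\le m\le K$ and unit vectors $u_1,\dots,u_m$,*
$$\mathrm{Cum}_m(X)[u_1,\dots,u_m]=\sum_\nu Q_m[A_\nu^Tu_1,\dots,A_\nu^Tu_m]+O(\theta).$$
*As a $D\times D^{m-1}$ matrix, $\mathrm{Cum}_m(X)$ has operator norm $O(1)$.*

This lets us find a pair of probe directions for each neuron.

**Theorem 6.** *Fix $\rho>0$. Suppose that $\theta$ and the Frobenius errors in the given cumulants are below a sufficiently small constant. In polynomial time, with probability at least $0.99$, one can find $n$ and matrices $U_\nu\in\mathbb R^{D\times2}$, $\hat T_\nu\in\mathbb R^{2\times2}$ with the following properties. After relabelling the neurons and changing their signs, $U=[U_1\cdots U_n]$ and $T_\nu=U_\nu^TA_\nu$ satisfy*
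$$\|U\|,\ \|T_\nu^{-1}\|=O(1),\qquad \|U_\nu^TA_\mu\|\le\rho\ \ (\nu\ne\mu),\qquad\|\hat T_\nu-T_\nu\|\le\rho .$$
*The $O(1)$ bounds do not depend on $\rho$.*

### 6.2 Inter-neuron moment analysis

Fix these probes and put $x_\nu=U_\nu^TX$. We measure three families of cumulants:
$$S_\nu=(\mathrm{Cum}_m(x_\nu))_{m=4,6,\dots,K},\qquad Y_\nu=\mathrm{Cum}(\underbrace{x_\nu,\dots,x_\nu}_p,X),$$
$$H_{\nu\mu}=\mathrm{Cum}(\underbrace{x_\nu,\dots,x_\nu}_p,\underbrace{x_\mu,\dots,x_\mu}_p)\quad(\nu\ne\mu).$$
Regard $Y$ as a $2^pn\times D$ matrix, and $H$ as a $2^pn\times2^pn$ matrix with zero diagonal blocks. The norm of $(S,Y,H)$ is $\max(\max_\nu|S_\nu|,\|Y\|,\|H\|)$.

Let $\mathsf P=(A,B,R)$ range over all triples in which $B$ has zero diagonal and $R$ is symmetric with unit diagonal. Such a triple need not come from a generator. Distances between triples are measured by the largest of the three operator norms, and $\mathsf P^*$ denotes the true triple.

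With $T_\nu=U_\nu^TA_\nu$ and $N_\nu=T_\nu^{\otimes p}Q_{p+1}\in\mathbb R^{2^p\times2}$, define $\Phi(\mathsf P)=(S^0,Y^0,H^0)$ by
$$S^0_\nu=\Psi(T_\nu),\qquad Y^0_\nu=N_\nu A_\nu^T,\qquad H^0_{\nu\mu}=N_\nu\begin{pmatrix}0&B_{\mu\nu}\\B_{\nu\mu}&R_{\nu\mu}\end{pmatrix}N_\mu^T\quad(\nu\ne\mu).\tag{2}$$

**Theorem 7.** *Suppose $\theta\le\rho$. There is a polynomial map $\mathcal E$, computable in polynomial time, such that*
$$(S,Y,H)=\Phi(\mathsf P^*)+\mathcal E(\mathsf P^*).$$
*For $\rho\le r\le1$, on the ball of radius $r$ about $\mathsf P^*$, the map $\mathcal E$ has norm $O(r)$ and Lipschitz constant $O(r)$.*

### 6.3 Sample complexity

Since $N_\nu$ has rank two, we can solve (2) successively for $T_\nu$, $A$ and $(B,R)$. Call this decoder $\mathcal D$. By Theorem 7, the iteration
$$\mathsf P\leftarrow\mathcal D\big((S,Y,H)-\mathcal E(\mathsf P)\big)$$
converges geometrically to $\mathsf P^*$. With estimated cumulants, its final error is a constant times the estimation error. Higher accuracy therefore requires more samples but no further moments. Appendix A.8 gives the details.

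## 7 Discussion

For incoherent generators, the required degree of the discriminator depends only on the activation. The theorem has three limitations. The exponent of the running time grows with $L$ and $\kappa$. The proof needs an odd polynomial activation, since polynomials give finitely many diagrams and oddness gives their connectivity. Finally, we do not analyze gradient training.

Moments of order at most three reveal only the covariance. We do not know whether four moments can replace six for cubic activations.

## References

1. Y. Li, Z. Dou. Making method of moments great again? How can GANs learn distributions. arXiv:2003.04033.
2. Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.
3. S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS 2019.
4. Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
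5. S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014.
6. Z. Allen-Zhu, Y. Li. Forward super-resolution. ICLR 2023.
7. S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003.
8. S. Chen, J. Li, Y. Li, A. Zhang. Learning polynomial transformations. arXiv:2204.04209.
9. K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
10. N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
11. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
12. C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights. Appl. Comput. Harmon. Anal., 2023.
13. P. Martin, E. Siggia, H. Rose. Statistical dynamics of classical systems. Phys. Rev. A, 1973.
14. L. Lin, M. Lindsey. Bold Feynman diagrams and the Luttinger–Ward formalism via Gibbs measures. Arch. Ration. Mech. Anal., 2021.
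15. F. Yang, H.-T. Yau, J. Yin. Delocalization and quantum diffusion of random band matrices in high dimensions I. 2021.
16. S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. MSML 2021.
17. W. Tutte, On the problem of decomposing a graph into $n$ connected factors; C. Nash-Williams, Edge-disjoint spanning trees of finite graphs. Both in J. London Math. Soc., 1961.
18. J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal., 2012.
19. J. Tropp. An introduction to matrix concentration inequalities. 2015.

## A Omitted proofs

### A.1 Known facts

We use Wick's formula, the equivalence of $L^q$ norms for Gaussian polynomials of bounded degree (hypercontractivity), and the following results.

**Fact 1** [17]. A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $k$ parts is crossed by at least $2(k-1)$ edges.

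In a 4-edge-connected multigraph, a partition into $k\ge2$ parts is crossed by at least $2k$ edges. Two such trees therefore exist even after any two edges are deleted.

**Fact 2** [18]. If every edge $e=(a,b)$ of a 2-edge-connected multigraph carries an $n\times n$ matrix $M_e$, then
$$\Big|\sum_i\prod_eM_e(i_a,i_b)\Big|\le n\prod_e\|M_e\|,$$
where $i$ ranges over the labellings of the vertices by $[n]$.

**Fact 3** [19]. For symmetric $D\times D$ matrices $M_i$ and independent standard Gaussians $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iM_i\Big\|\le\sqrt{2\log(2D)}\,\Big\|\sum_iM_i^2\Big\|^{1/2}.$$

### A.2 An exact expansion of the moments

In this subsection the noises need only be centered and jointly Gaussian.

A *symbol* is a linear form $\phi$ in the coordinates of $(z,X)$, or one of the formal symbols $\partial_\mu$. The network equations write each linear form as
$$\phi=\eta(\phi)+\sum_\mu w_\mu(\phi)h(z_\mu),$$
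with $\eta(\phi)$ Gaussian. Define two symmetric pairings of symbols:
$$\begin{aligned}
P_0(\phi,\phi')&=\mathbb E\eta(\phi)\eta(\phi'),& P_0(\phi,\partial_\mu)&=w_\mu(\phi),& P_0(\partial_\nu,\partial_\mu)&=0,\\
P(\phi,\phi')&=\mathbb E\phi\phi',& P(\phi,\partial_\mu)&=\mathbb E\,\partial\phi/\partial y_\mu,& P(\partial_\nu,\partial_\mu)&=0.
\end{aligned}$$

A *diagram* has finitely many vertices and $m$ numbered legs. Each vertex has one *out* half-edge and an odd number $j\le p$ of *in* half-edges. Each leg is a further half-edge carrying a symbol. The half-edges are matched in pairs to form edges, and every connected component must contain a leg.

When a vertex is labelled by a neuron $\nu$, its out half-edge carries $\partial_\nu$ and its in half-edges carry $z_\nu$. The *value* of a diagram under $P$ is
$$\frac1{|\mathrm{Aut}|}\sum_{\text{labellings}}\ \prod_{\text{vertices}}h^{(j)}(0)\prod_{\text{edges}}P(\text{the two symbols}),$$
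and similarly under $P_0$. Automorphisms permute vertices and half-edges and fix the legs.

All degrees are even. Hence every nonempty set of vertices has a positive even number of boundary edges, counting edges to legs. A diagram is a *skeleton* if this number is always at least four.

**Lemma 8.** *The moment $\mathbb E\phi_1\cdots\phi_m$ is the sum of the values under $P$ of all skeletons with these legs. The joint cumulant is the sum over connected skeletons. Adding a leg $\partial_\mu$ differentiates the moment with respect to $y_\mu$. Skeletons with more than $mp^L$ vertices have value zero.*

*Proof.* Consider a labelling that contributes under either pairing. Every out half-edge leads to a vertex in a higher layer or to a leg carrying a linear form. These edges therefore form a forest rooted at the legs, of depth at most $L$ and with at most $mp^L$ vertices.

Substitute the network equations into each $\phi_i$ until only noises remain, and apply Wick's formula. This produces exactly those forests, with their leaves paired. So the moment is the sum of all diagrams under $P_0$, and the cumulant is the sum of the connected ones.

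A constant added to $y_\mu$ appears as another kind of leaf, so differentiating in it adds a leg $\partial_\mu$. Diagrams whose only legs are $\partial_\nu,\partial_\mu$ vanish. Thus, for every pair of symbols, $P$ is the sum of all two-leg diagrams under $P_0$.

Call a vertex set with exactly two boundary edges an *insertion*. If two insertions meet, their union is an insertion, by submodularity of the boundary size. The same holds if they are disjoint and adjacent. So the maximal insertions are disjoint and nonadjacent.

Replace each maximal insertion, together with its boundary edges, by a single edge. The result is a skeleton, because an insertion in it would lift to an insertion in the original diagram. Conversely, substitute two-leg diagrams into the edges of a skeleton. Every set containing a skeleton vertex still has at least four boundary edges, so the maximal insertions are exactly the substituted pieces.

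This correspondence respects isomorphisms, and hence the weights $1/|\mathrm{Aut}|$. Summing over the substitutions on each edge replaces $P_0$ by $P$. ∎

Apply the lemma to one neuron $z=Z$ with outputs $\phi_i=a_ig(Z)+b_iZ$. Here $P(\phi_i,\partial)=a_i$, $P(\phi_i,z)=b_i$, $P(z,z)=1$ and $P(z,\partial)=0$. We obtain the following identity.

**One-neuron identity.** For $m\ge4$, sum the connected skeletons with all vertices labelled by the same neuron. Give leg $i$ weight $a_i$ against an out half-edge and weight $b_i$ against an in half-edge. The sum is
$$Q_m[(a_1,b_1),\dots,(a_m,b_m)].\tag{3}$$
Only skeletons with at most $m$ vertices contribute.

### A.3 Bounds on diagrams

Call a square matrix *$r$-diffuse* if its operator norm is $O(1)$ and its off-diagonal entries are $O(r)$. All graphs in this subsection have bounded size.

**Lemma 9.** *Let a multigraph have distinguished vertices $s,t$, possibly equal, and suppose that adding an edge $st$ makes it 4-edge-connected. Put $r$-diffuse matrices on its edges. Let $M_{\nu\mu}$ be the sum of the products of their entries, over labellings that give $s,t$ the labels $\nu,\mu$. Let $M^0$ be the contribution of the constant labellings. Then $\|M-M^0\|=O(r)$, and the derivative of $M-M^0$ with respect to the edge matrices has norm $O(r)$.*

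*Proof.* Split every edge matrix into its diagonal and off-diagonal parts, and expand. The term with only diagonal parts is $M^0$.

In any other term, contract the diagonal edges. They become bounded vertex weights, and contraction preserves edge connectivity. If an off-diagonal edge becomes a loop, the term vanishes. Otherwise at least two vertices remain, and so at least three off-diagonal edges remain.

Choose one of these edges and bound its entries by $O(r)$. Delete it and the auxiliary edge $st$. By Fact 1, there remain two edge-disjoint spanning trees $F_1,F_2$. Fix the label of either $s$ or $t$. By Cauchy–Schwarz, the sum of absolute values over all other labels is at most
$$O(r)\prod_{k=1,2}\Big(\sum_{\text{labels}}\prod_{e\in F_k}|M_e|^2\Big)^{1/2}.$$
Each tree sum is $O(1)$, as one sees by summing from the leaves, because all rows and columns have bounded Euclidean norm. The absolute row and column sums of the term are therefore $O(r)$, and so is its operator norm.

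For the derivative, one edge matrix is replaced by an increment of operator norm one. Choose a different off-diagonal edge to supply the factor $O(r)$, and argue in the same way. ∎

Now split the legs of a skeleton into two groups of odd size, with symbols indexed by $\nu$ and $\mu$ respectively. Glue the groups into two roots $s,t$ carrying these labels. The value of the skeleton becomes a matrix $M_{\nu\mu}$.

Every cut separating the roots has odd size. At most one of these cuts consists of a single edge, since the vertices between two such edges would form an insertion. If this edge exists, call it the *bridge*.

If there is a bridge, let $M^0_{\nu\mu}$ be the contribution of the labelling that equals $\nu$ on the side of $s$ and $\mu$ on the side of $t$. Otherwise, let $M^0$ be the diagonal matrix given by constant labellings.

**Lemma 10.** *Suppose all edge matrices are $r$-diffuse, except that the bridge need only have norm $O(1)$ and may be rectangular. Then $M-M^0$ and its derivative have norm $O(r)$.*

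*Proof.* Without a bridge, cuts separating the roots have size at least three, and all other cuts have size at least four. So Lemma 9 applies.

With a bridge, $M=M_sM_eM_t$, where $M_e$ is the bridge matrix and $M_s,M_t$ come from the two sides. Consider a set of non-root vertices within one side. It has at least four boundary edges in that side, or at least three if it contains the end of the bridge. Lemma 9 therefore applies to each side, with the root and the end of the bridge as distinguished vertices. The product rule finishes the proof. ∎

### A.4 Proof of Lemma 4

Tilting a Gaussian shifts its mean. Hence, for $j\ge1$,
$$\mathrm{Cum}\big(f_1(Z),\dots,f_j(Z),Z^{\times k}\big)=\partial_t^k\,\mathrm{Cum}\big(f_1(Z+t),\dots,f_j(Z+t)\big)\big|_{t=0},$$
where $Z^{\times k}$ denotes $k$ copies of $Z$. The polynomial $\mathbb Eg(Z+t)$ has degree exactly $p$, and $\operatorname{Var}g(Z+t)$ has degree exactly $2p-2$. This proves (a).

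For (b), $q_{p+1}$ has a simple root. It is thus not a power of a linear form, so $Q_{p+1}$ has rank two.

Put $m=2p$ and write $q_m=\alpha s^2t^{m-2}+O(s^3)$ with $\alpha\ne0$. Its Hessian determinant is
$$-2(m-1)(m-2)\alpha^2s^2t^{2m-6}+O(s^3),$$
which is not identically zero.

Suppose $\partial_vq_m$ were a multiple of $l^{m-1}$ for a linear form $l$. Integrating, $q_m$ would be either a combination of the $m$-th powers of two independent linear forms, or $l^{m-1}$ times a linear form. Its roots would have multiplicity $1$, $m-1$ or $m$. This contradicts (a), since $m\ge6$.

For (c), suppose first that $T^{\otimes m}Q_m=Q_m$ for every even $m\ge4$. The second coordinate of $TV$ has no cumulants above order two, so it is Gaussian. A nonlinear polynomial in $Z$ has heavier tails than a Gaussian. Hence
$$TV=(\alpha g(Z)+\beta Z,\ \gamma Z).\tag{4}$$
Comparing $\mathrm{Cum}(g,Z^{\times p})$ for $V$ and $TV$ gives $\alpha\gamma^p=1$. Comparing $\mathrm{Cum}(g,g,Z^{\times(2p-2)})$ gives $\alpha^2\gamma^{2p-2}=1$. So $\alpha=\gamma=\pm1$. Comparing $\mathrm{Cum}(g,g,Z^{\times(p-1)})$ then gives $\beta g^{(p)}=0$. Thus $T=\pm I$.

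By the Hilbert basis theorem, finitely many orders $m$ already force this conclusion. Let $K\ge2p$ include them all. Then $\Psi$ is an orbit map with stabilizer $\{\pm I\}$, and an orbit map with finite stabilizer is an immersion.

For $p=3$, rescale so that $g=z^3-3z$. The second row of $T$ must be a root of $q_4$ and a double root of $q_6$. The substitution $t/s=3w-3$ turns the cubic factor in (1) into a multiple of $w^3+3w+1$, which is irreducible over $\mathbb Q$. None of its roots can be a double root of $q_6$, since its square would then divide the nonzero rational quartic $q_6/s^2$. So (4) follows from orders four and six. The comparisons after (4) also use only these orders. ∎

### A.5 Proof of Theorem 5

Take a connected skeleton with legs $u_i\cdot X$. Glue its legs into one root with a single fixed label. The resulting graph is 4-edge-connected. The root edges carry vectors of norm $O(1)$, and the other edges carry $R$ or $B$.

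Split the latter edges as in Lemma 9. Any nonzero term with an off-diagonal edge is $O(\theta)$. To see this, delete that edge and sum over two disjoint spanning trees towards the root. In the remaining term, all vertices have the same label. Identity (3) gives the first claim.

For the second claim, let $F$ be the $D\times D^{m-1}$ matrix of one connected skeleton. Then $\operatorname{tr}(FF^T)^k$ is a sum over a connected graph with $O(k)$ edges. These edges carry $R$, $B$ or submatrices of $A^TA$. All degrees are even, so the graph is 2-edge-connected. Fact 2 gives $\|F\|^{2k}\le n\,O(1)^k$. Let $k\to\infty$ and sum over the boundedly many skeletons. ∎

### A.6 Proof of Theorem 6

Let $\delta>0$ be a small constant. Assume that $\theta$ and the input errors are at most $\delta^3$. Put $m=2p$, let $\mathcal T$ be the given symmetric estimate of $\mathrm{Cum}_m(X)$, and let $\mathcal T_\nu=A_\nu^{\otimes m}Q_m$. Let $\Pi_\nu$ project onto the plane spanned by $A_\nu$. Incoherence gives
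$$\sum_\nu\Pi_\nu\preceq\kappa^4I,\qquad\|\Pi_\nu\Pi_\mu\|\le\kappa^2\theta\quad(\nu\ne\mu).\tag{5}$$

**Step 1: a list of candidates.** Fix $\nu$. By Lemma 4(b), its plane contains a unit vector $w$ for which the matrix $\mathcal T_\nu[w^{\otimes(m-2)}]$ has two singular values bounded below by a constant. By Theorem 5 and (5), this matrix is within $O(\delta^3)$ of $\mathcal T[w^{\otimes(m-2)}]$.

Draw a standard Gaussian tensor $\Xi$ of order $m-2$. Write $\Xi=\lambda w^{\otimes(m-2)}+\Xi'$, with $\lambda$ standard Gaussian and independent of $\Xi'$. Jensen's inequality, Fact 3 and Theorem 5 give
$$\mathbb E\|\mathcal T[\Xi']\|\le\mathbb E\|\mathcal T[\Xi]\|=O\big(\sqrt{\log(2D)}\big).$$
So $\|\mathcal T[\Xi']\|\le\delta\lambda$ with probability at least $(2D)^{-O(1/\delta^2)}$. On this event, the top two singular vectors of $\mathcal T[\Xi]$ span a plane within $O(\delta)$ of the plane of $\nu$.

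Repeat the experiment polynomially many times. Each time, add a $\delta$-net of the unit circle of the resulting plane to a list. With probability $0.99$, every unit vector in every true plane is within $O(\delta)$ of the list.

**Step 2: isolating a neuron.** The numbers $M_\nu=\max_{|u|=1}|\mathcal T_\nu[u^{\otimes m}]|$ lie between known positive constants $c_0$ and $C_0$. Fix $\tau>0$ with $C_0(2\tau)^{m-2}\le c_0/2$.

Suppose some of the projections have been found, each to accuracy $O(\sqrt\delta)$. Among listed vectors with $|\hat\Pi_\nu u|\le\tau$ for all found $\nu$, choose $u$ maximizing $|\mathcal T[u^{\otimes m}]|$.

Write $t_\nu=|\Pi_\nu u|$. By (5), the neurons with $t_\nu\le\delta$ contribute $O(\delta)$ to this value. There are $O(\delta^{-2})$ other neurons, and their $t_\nu^2$ sum to at most $1+O(\delta)$. Therefore
$$|\mathcal T[u^{\otimes m}]|\le\max_\nu M_\nu t_\nu^{m-2}+O(\delta).$$
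A neuron already found has $M_\nu t_\nu^{m-2}\le c_0/2$.

If some neurons remain, let $M$ be their largest $M_\nu$. The list contains an admissible vector of value at least $M-O(\delta)$. Hence some remaining neuron $\nu$ has $t_\nu\ge1-O(\delta)$, and $u$ is within $O(\sqrt\delta)$ of its plane. If none remain, the value is below $3c_0/4$, and we stop.

**Step 3: completing its plane.** For every listed $w$, Theorem 5 and (5) give
$$\mathcal T[u,w^{\otimes(m-2)},\cdot]=\mathcal T_\nu[u,w^{\otimes(m-2)},\cdot]+O(\sqrt\delta).$$
The main term lies in the plane of $\nu$. As $w$ ranges over that plane, these terms span it, by the last assertion of Lemma 4(b). By compactness, two listed choices of $w$ give vectors spanning an area bounded below by a constant.

The pair of largest area thus determines $\Pi_\nu$ to accuracy $O(\sqrt\delta)$. This bound does not depend on earlier errors, so Steps 2 and 3 find every neuron exactly once.

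**Step 4: the probes.** Let $\hat U_\nu$ be orthonormal bases of the estimated planes. By convex programming, find $U$ with $\|U\|=O(1)$ and $\|U_\nu-\hat U_\nu\|=O(\sqrt\delta)$ for all $\nu$. The choice $U_\nu=\Pi_\nu\hat U_\nu$ is feasible by (5).

Now $T_\nu$ and $T_\nu^{-1}$ are bounded, and $U_\nu^TA_\mu=O(\sqrt\delta)$ for $\mu\ne\nu$. Theorem 5 gives $S_\nu=\Psi(T_\nu)+O(\sqrt\delta)$.

Choose $\hat T_\nu$ minimizing the distance from $\Psi(T)$ to the estimated $S_\nu$, over a $\delta$-net of the compact set of possible $T$. By Lemma 4(c) and compactness, its distance from $\{\pm T_\nu\}$ tends to zero with $\delta$. Take $\delta$ small enough in terms of $\rho$, and change the signs of the neurons accordingly. ∎

### A.7 Proof of Theorem 7

Expand $S,Y,H$ by Lemma 8, keeping the skeletons with at most $Kp^L$ vertices. Their edges carry entries of $R$, $B$ and $U^TA$, except that the leg $X$ in $Y$ carries entries of $A$.

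These sums define a polynomial map of an arbitrary triple $\mathsf P$. The map can be evaluated in polynomial time by enumerating labellings, and it equals $(S,Y,H)$ at $\mathsf P^*$. Define $\mathcal E$ by subtracting $\Phi$ from it.

On the ball of radius $r$, the hypotheses of Lemma 10 hold, and the ball is convex. It remains to show that the terms $M^0$ sum to (2).

For $Y$, the edge at the leg $X$ is the bridge. All vertices receive the label $\nu$, so (3) gives $N_\nu A_\nu^T$. The same argument with $m-1$ probe legs, followed by contraction with $U_\nu$, handles $S_\nu$.

For $H$, a skeleton without a bridge has diagonal $M^0$, which is discarded. Discarding diagonal blocks at most doubles an operator norm.

A bridge cannot be the edge of a leg, because the other legs of that root remain connected to the opposite root. Cutting it therefore gives two connected skeletons with $p+1$ legs each. Conversely, joining any two such skeletons along their last legs gives a skeleton with that bridge. Automorphism groups multiply under this operation.

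By (3), the side labelled $\nu$ sums to the first column of $N_\nu$ if the bridge meets an out half-edge, and to the second column if it meets an in half-edge. The same holds for $\mu$. The bridge weights for out–out, out–in, in–out and in–in are $0$, $B_{\mu\nu}$, $B_{\nu\mu}$ and $R_{\nu\mu}$. This is $H^0_{\nu\mu}$. ∎

### A.8 Proof of Theorem 1

**Estimation.** Each $X_i$ is a centered Gaussian polynomial of degree at most $p^L$ and variance at most $\kappa$. Its moments of order at most $2K$ are therefore $O(1)$. By Chebyshev's inequality and a union bound, $O(D^K/\iota^2)$ samples give accuracy $\iota$.

Cumulants are fixed polynomials in the moments. The estimated cumulant tensors thus have Frobenius error $O(D^{K/2}\iota)$. Apply Theorem 6 with a small constant $\rho$. Since $\|U\|=O(1)$, the resulting estimate $\hat O$ of $(S,Y,H)$ has error at most
$$e=O(D^{K/2}\iota)=O(\varepsilon^2/(CD)).$$

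**Decoding.** Let $J_\nu$ be the pseudoinverse of the derivative of $\Psi$ at $\hat T_\nu$. It is bounded, by Lemma 4(c) and compactness. The map $J_\nu\Psi$ has derivative $I$ at $\hat T_\nu$, so it has a 2-Lipschitz local inverse on a ball of constant radius.

Define $\mathcal D(S,Y,H)$ as follows. Solve $J_\nu\Psi(T_\nu)=J_\nu S_\nu$ with this inverse, and form $N_\nu$. Put $A_\nu^T=N_\nu^+Y_\nu$. Read the off-diagonal entries of $B$ and $R$ from $N_\nu^+H_{\nu\mu}(N_\mu^+)^T$, and symmetrize $R$.

By Lemma 4(b), these operations multiply by block-diagonal matrices that are bounded and Lipschitz in $S$. For small $\rho$, the decoder is therefore $O(1)$-Lipschitz on a ball about $\Phi(\mathsf P^*)$ whose radius does not depend on $\rho$. It maps the center of this ball to $\mathsf P^*$.

**Iteration.** Set
$$\mathsf P_0=\mathcal D(\hat O),\qquad\mathsf P_{j+1}=\mathcal D\big(\hat O-\mathcal E(\mathsf P_j)\big),\tag{6}$$
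and let $d_j$ be the distance from $\mathsf P_j$ to $\mathsf P^*$. Take $C$ large enough that $e\le\rho$.

Theorem 7 gives $d_0\le r:=C_1\rho$ for a sufficiently large constant $C_1$. While $d_j\le r$, it also gives
$$d_{j+1}\le O(e)+O(r)\,d_j .$$
Choose $\rho$ so that the last factor $O(r)$ is at most $1/2$. This choice fixes $\theta$ through Theorem 6. The iterates stay in the ball, and $d_j=O(e)$ after $O(\log(1/e))$ steps. It suffices to compute the local inverses to accuracy $e$.

**Architecture and weights.** Draw an arrow $\mu\to\nu$ when $|\hat B_{\nu\mu}|\ge1/(2\kappa\sqrt n)$. For large $C$, every arrow leads to a higher layer. By the lower bound on row norms, every neuron outside the first layer receives an arrow from the preceding layer. The longest path ending at a neuron therefore gives its layer.

Read the weights from $\hat B$ and $\hat A$, and $\Sigma_1$ from $\hat R$. For the other noises, use
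$$\Sigma_\ell=\operatorname{Cov}(z^\ell)-W_\ell\operatorname{Cov}(h(z^{\ell-1}))W_\ell^T .$$
The first term is a block of $R$, or the observed $\operatorname{Cov}X$. By Lemmas 8 and 10, $\operatorname{Cov}(h(z))$ is a computable, $O(1)$-Lipschitz function of $(B,R)$ near the true values. Take the positive semidefinite part of each estimate. All parameters now have error $O(e)$ in operator norm.

**Wasserstein distance.** The square roots of the noise covariances have error $O(\sqrt e)$. Drive both generators by the same standard Gaussians. We claim that $\mathbb E|\hat z^\ell-z^\ell|^2=O(De)$ for every $\ell$.

This is immediate for $\ell=1$. If it holds for $\ell$, then for large $C$ every $\hat z_\nu$ in that layer has $L^2$ norm at most $2$. Hölder's inequality and hypercontractivity give
$$\mathbb E|h(\hat z_\nu)-h(z_\nu)|^2=O\big(\mathbb E|\hat z_\nu-z_\nu|^2\big).$$
Sum over $\nu$, and use $\|\hat W_{\ell+1}\|=O(1)$ and $\mathbb E|h(z^\ell)|^2=O(D)$. This proves the claim for $\ell+1$.

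Thus $\mathcal W_2(\hat G,G^*)^2=O(De)\le\varepsilon^2$ for large $C$. ∎

### A.9 Proof of Theorem 3

All statements in this proof hold with probability tending to one. Put $v=\mathbb Eh(Z)^2$ and $\alpha_\ell=(v+\sigma_\ell^2)^{-1/2}$. Using the same matrices $G_\ell$, define a linear network by
$$\bar z^1=G_1\omega,\qquad\bar y^\ell=h_1\bar z^\ell+\sqrt{v-h_1^2}\,\xi^\ell,\qquad\bar z^{\ell+1}=\alpha_{\ell+1}(G_{\ell+1}\bar y^\ell+\sigma_{\ell+1}\zeta^{\ell+1}),$$
where the $\xi^\ell$ are independent standard Gaussian vectors. Define $\bar A,\bar B,\bar R$ as before.

**The linear network.** Its covariance and sensitivity matrices are fixed polynomials in the $G_\ell$ and their transposes, so they have bounded norms. The law of the weights is invariant under independent rotations of the layers.

Concentration on the sphere and a union bound now apply to every layer block of $\bar R$, $\bar B$ and $\bar A^T\bar A$. Entries indexed by different neurons are $o(1)$, and diagonal entries equal the normalized trace up to $o(1)$. By induction on the layer, the normalized trace of $\operatorname{Cov}\bar z^\ell$ tends to one. Hence all coordinates have variance $1+o(1)$.

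For a neuron $\nu$ in layer $\ell$,
$$\bar A_\nu=M\,[\,e_\nu\quad h_1\operatorname{Cov}(\bar z^\ell)e_\nu\,],$$
where $M$ is a nonzero constant multiple of $G_{L+1}\cdots G_{\ell+1}$.

Let $\Sigma$ be the covariance of the input of $G_\ell$. Up to a constant factor, the squared norm of the off-diagonal part of $\operatorname{Cov}(\bar z^\ell)e_\nu$ concentrates at
$$\frac{n_\ell\operatorname{tr}\Sigma^2}{n_{\ell-1}^2}\ \ge\ \frac{n_\ell}{n_{\ell-1}}\Big(\frac{\operatorname{tr}\Sigma}{n_{\ell-1}}\Big)^2,$$
which is bounded below. The matrix in brackets is therefore well conditioned, uniformly in $\nu$.

The matrix $M^TM$ is independent of it and rotation invariant, with bounded norm and normalized trace bounded below. On each of these planes, its quadratic form equals that normalized trace times the Euclidean form, up to $o(1)$. So $\sigma_{\min}(\bar A_\nu)$ is bounded below.

**Comparison.** We show by induction that the covariances and sensitivities of the two networks differ by $o(1)$ in operator norm. This holds in the first layer, since $\Delta_1=I+o(1)$.

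Suppose it holds through layer $\ell$. The matrices $R,B$ of that subnetwork are then $o(1)$-diffuse. Let $y=h(z^\ell)$, and apply Lemmas 8 and 10 to the three matrices
$$\mathbb Ey_\nu z_\mu,\qquad\mathbb E\,\partial y_\nu/\partial y_\mu\ \ (\mu\text{ below layer }\ell),\qquad\mathbb Ey_\nu y_\mu\ \ (\mu\text{ in layer }\ell).$$

In a leading term $M^0$, every vertex is labelled by a neuron of layer $\ell$. Its out half-edge then has weight zero, since no neuron or leg lies above it. Only the skeletons without vertices survive, and these are ordinary Wick pairings. Up to $o(1)$ in operator norm, the three matrices therefore equal
$$h_1R_{\nu\mu},\qquad h_1B_{\nu\mu},\qquad h_1^2R_{\nu\mu}+(v-h_1^2)\mathbf 1_{\nu=\mu}.$$

These are the recursions of the linear network. They give $\Delta_{\ell+1}=\alpha_{\ell+1}I+o(1)$, and multiplying by $\Delta_{\ell+1}G_{\ell+1}$ completes the induction.

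Finally, every row of $W_\ell$ has norm $\alpha_\ell+o(1)$. All three incoherence conditions follow. ∎

## B An efficient algorithm from moment analysis

**Input:** estimates of the moments of $X$ up to order $K$, together with $h,L,\kappa,\varepsilon$.

1. Convert the moments to cumulants.
2. Contract the cumulant of order $2p$ with Gaussian tensors to list candidate directions (A.6, Step 1).
3. Extract one plane for each neuron, and compute the probes $U_\nu$ and the estimates $\hat T_\nu$ (A.6, Steps 2–4).
4. Measure $(S,Y,H)$, and run iteration (6) for $O(\log(2D/\varepsilon))$ steps.
5. Sort the neurons into layers using $\hat B$, and read off the weights and noise covariances (A.8).

**Output:** the generator $\hat G$.
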